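# The Statistical Price of Lookahead in Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Mirror Descent with lookahead ($h$-PMD) updates a policy from the root values of a depth-$h$ search. With exact values it converges at rate $\gamma^h$. Its known sample complexity bound also improves with $h$, which suggests that lookahead saves samples. We show that in the worst case it does not. Let $H=1/(1-\gamma)$. For every $h\ge2$, we determine the sample complexity of entropic $h$-PMD with Monte Carlo planning on MDPs with $S$ states and three actions, optimized over all stepsize rules and fixed batch sizes. It equals
$$\tilde\Theta\big(SH^4(H+h)^4/(h^3\varepsilon^2)\big),$$
whereas $\tilde O(SH^5/\varepsilon^2)$ samples suffice for $h=1$. Shallow lookahead therefore costs three extra powers of the horizon, and no depth gains more than logarithmic factors. We trace this to a loss of information at the root of the search. From $b$-accurate root values of at least logarithmic depth, every algorithm needs exponentially many queries to reach an error below $\tilde\Omega(bH/(1-\gamma^h))$. Finally, a rule that also reads the shallower values keeps the rate $\gamma^h$ and has error $O(b(H+h))$.

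## 1 Introduction

Policy Mirror Descent (PMD) is a regularized form of Policy Iteration (PI) that includes the natural policy gradient method [1, 19, 27]. Motivated by the success of tree search in reinforcement learning, Protopapas and Barakat [22] replaced its one-step action values by $h$-step lookahead values. They proved that the resulting method, $h$-PMD, converges at rate $\gamma^h$.

Since an iteration performs $h$ backups, this rate alone does not say whether lookahead is worth its cost. The question is whether it reduces the total number of samples. The bound of [22] falls from order $H^8$ at $h=1$, the order also obtained in [15], to order $H^7$ at large depth. This is presented there as a statistical benefit of lookahead. It is, however, a comparison of upper bounds for one stepsize rule.

We determine the actual worst-case dependence on the depth. Our contributions are the following.

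- **A lower bound for all algorithms.** Suppose that depth-$h$ values are available to accuracy $b$, and that $A^{h-1}\ge H^3$, where $A$ is the number of actions. Then the error term $2bH/(1-\gamma^h)$ of [22] is optimal up to a logarithm, unless exponentially many queries are made. For $h=1$, the error $O(bH)$ is attainable (Sec. 4).

- **A remedy.** Choosing the depth state by state, with a small penalty per level, gives the rate $\gamma^h$ together with the error $O(b(H+h))$ (Sec. 4.3).

- **The sample complexity of $h$-PMD.** We prove upper and lower bounds that match up to logarithms for every $h\ge2$. The lower bound allows arbitrary data-dependent stepsizes (Sec. 5).

The table gives the number of samples for three actions, omitting logarithms and the factor $S/\varepsilon^2$.

| Depth | Upper bound of [22] | This paper |
|---|---|---|
| $h=1$ | $H^8$ | at most $H^5$ |
| $2\le h\le H$ | $H^8/h^3+H^7$ | exactly $H^8/h^3$ |

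For $h\ge H$, the exact order is $hH^4$.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is the maximum norm. Inequalities between vectors, and sums of a vector and a scalar, are componentwise. The letter $C$ denotes an absolute constant that may change between occurrences. Tildes hide logarithmic factors.

**Markov Decision Processes.** An MDP has $S$ states, $A$ actions, rewards $r(s,a)\in[0,1]$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Policies are stationary and randomized, and $\pi_s=\pi(\cdot|s)$. The value functions $V^\pi$, $Q^\pi$ and $V^\star$ are defined as usual. A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|\le\varepsilon$. We set
$$H=\frac1{1-\gamma},\qquad H_n=\sum_{t<n}\gamma^t,\qquad R=\frac1{1-\gamma^h}.$$
Note that $\max(1,H/h)\le R\le1+H/h$.

**Bellman operators.** Let $\mathcal T^\pi$ and $\mathcal T$ be the evaluation and optimality operators. By monotonicity and contraction, for every $x\ge0$,
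$$\mathcal T^\pi V\ge V-x\ \Rightarrow\ V^\pi\ge V-Hx,\qquad \mathcal TV\le V+x\ \Rightarrow\ V^\star\le V+Hx.\tag{1}$$

## 3 A Refresher on $h$-PMD and Monte Carlo Planning

### 3.1 The Update Rule

The lookahead values of $\pi$ are $Q_h^\pi=r+\gamma P\mathcal T^{h-1}V^\pi$. Given an estimate $\hat Q_h$ of $Q_h^{\pi_k}$, $h$-PMD sets
$$\pi_{k+1}(\cdot|s)\in\arg\max_{p}\ \big\{\eta_k\langle\hat Q_h(s,\cdot),p\rangle-D_\phi(p,\pi_k(\cdot|s))\big\},$$
where $p$ ranges over distributions on actions and $D_\phi$ is a Bregman divergence. The *entropic* update is $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\eta_k\hat Q_h(s,a))$.

In [22], $\eta_k$ is at least $1/c_k$ times the largest statewise divergence between a greedy policy and $\pi_k$. Comparing $\pi_{k+1}$ with that greedy policy gives
$$\langle\hat Q_h(s,\cdot),\pi_{k+1}(\cdot|s)\rangle\ge\max_a\hat Q_h(s,a)-c_k.\tag{2}$$
If the estimates are $b$-accurate and $c_k\to0$, the asymptotic error is at most $2bHR$ [22, Theorem 5.3].

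### 3.2 Monte Carlo Planning

Under a generative model, the estimator of [22] works as follows. For each state $s$, let $\hat W_0(s)$ be the mean discounted return of $M_0$ rollouts of the current policy, each of length $L$. For $j\in[h]$, let $\hat P_j$ be the empirical kernel of $M$ samples per state-action pair, and set
$$\hat Q_j=r+\gamma\hat P_j\hat W_{j-1},\qquad\hat W_j(s)=\max_a\hat Q_j(s,a).\tag{3}$$
All rollouts and samples are drawn independently, and afresh in each iteration. Thus $K$ iterations use
$$N=K(SM_0L+hSAM)$$
samples. Theorem 5.4 of [22] reaches accuracy $\varepsilon$ with $N=\tilde O\big(SH^6R^2/(h\varepsilon^2)+SAH^7/\varepsilon^2\big)$.

## 4 Lookahead with Inexact Values

This section studies how errors in the action values become errors in the policy. The proofs are in Appendix A.

### 4.1 The Baseline without Lookahead

**Theorem 4.1 (Last iterate for $h=1$).** *Run entropic PMD for $K$ iterations from a policy with entries at least $e^{-D}$, using the constant stepsize $\eta=\sqrt{8D/K}/H$. Suppose that each estimate has entries in $[0,H]$ and that its conditional mean given the past is within $b$ of $Q^{\pi_k}$. Then, with probability at least $1-\delta$,*
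$$\|V^\star-V^{\pi_K}\|\le4bH+H^2\,\frac{\sqrt D+4\sqrt{\log(4SA/\delta)}}{\sqrt{2K}}.$$

Take $M=M_0=1$ and $L=\lceil H\log(8H^2/\varepsilon)\rceil$ in (3), so that $b\le\gamma^LH\le\varepsilon/(8H)$. For $D=O(\log(AH))$, the last iterate is then $\varepsilon$-optimal after
$$N=\tilde O\big(S(H+A)H^4/\varepsilon^2\big)\tag{4}$$
samples. The proof is the usual regret argument [1, 13], with one extra step that passes to the last iterate.

### 4.2 A Lower Bound for Every Algorithm

A *$b$-accurate depth-$h$ oracle* maps each policy $\pi$ to a table within $b$ of $Q_h^\pi$. Consider any randomized algorithm that knows the rewards, queries such an oracle adaptively, and outputs a policy.

**Theorem 4.2 (Root values lose information).** *Let $H$ exceed an absolute constant. Suppose that $A^{h-1}\ge H^3$ and $0<b\le1/R$, and put $d=\lceil3\log_AH\rceil$. For every algorithm making at most $n\ge1$ queries, there are an MDP with $A$ actions and at most $C(H+h)H^6\log(nH)$ states, and a $b$-accurate depth-$h$ oracle, such that the output $\pi$ satisfies*
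$$\|V^\star-V^\pi\|\ge\frac{bHR}{36(d+2)}$$
*with probability at least $0.99$.*

We make three comments.

- The theorem covers two actions when $h\ge1+3\log_2H$. It covers every $h\ge2$ when $A\ge H^3$, and it then matches the upper bound $2bHR$ up to a constant.

- The number of queries may be exponential in $S/\mathrm{poly}(H,h)$. At depth one, by contrast, Theorem 4.1 reaches error $5bH$ with $\tilde O(H^2/b^2)$ queries.

- The mechanism is postponement. A search assumes that its first mistake will be repaired, so an action that only wastes a few steps looks nearly optimal. A stationary policy can repeat that action forever, and it then loses $\tilde\Omega(bH)$. We place about $R$ such traps in series, slightly more than $h$ steps apart. Each trap hides the next from the search, and the losses add up.

### 4.3 Using the Values at Every Depth

A depth-$h$ search also produces estimates $\hat Q_j$ of $Q_j^\pi$ for all $j<h$. These contain the missing information. Given $\pi$, define
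$$u(s)=\max_{j\in[h],\,a}\ \{\hat Q_j(s,a)-4bj\}.$$
If $u(s)>\langle\hat Q_1(s,\cdot),\pi_s\rangle+b$, switch at $s$ to an action attaining this maximum. Otherwise keep $\pi_s$. The penalty favors short plans and so rules out postponement.

**Theorem 4.3 (Fast rate with small error).** *Suppose that $\|\hat Q_j-Q_j^{\pi_k}\|\le b$ for all $j\in[h]$ in every iteration. Then this rule satisfies $V^{\pi_{k+1}}\ge V^{\pi_k}$ and*
$$\|V^\star-V^{\pi_k}\|\le\gamma^{hk}\|V^\star-V^{\pi_0}\|+7b(H+h).$$

For $h\le H$, this removes the factor $R$ that Theorem 4.2 imposes on methods that read only the root.

## 5 The Sample Complexity of $h$-PMD

The errors in Theorem 4.2 are chosen by an adversary. We now show that the sampling errors of (3) have the same effect. The proofs are in Appendix B.

### 5.1 An Improved Upper Bound

**Theorem 5.1 (Upper bound).** *Let $h\ge1$ and $\varepsilon,\delta\in(0,1]$. Run $h$-PMD with the estimator (3), with any mirror map, and with stepsizes that ensure (2) for $c_k=\varepsilon/(6HR)$. Take*
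$$K=\Big\lceil\frac Hh\log\frac{2H}\varepsilon\Big\rceil,\qquad L=\Big\lceil H\log\frac{24H^2R}\varepsilon\Big\rceil,\qquad M=M_0=\Big\lceil\frac{CR^2H^4}{\varepsilon^2}\log^2\frac{4hSAHK}\delta\Big\rceil.$$
*Then $\pi_K$ is $\varepsilon$-optimal with probability at least $1-\delta$, and*
$$N=\tilde O\big(S(H+hA)R^3H^4/\varepsilon^2\big).$$

For $h\le H$, this replaces the term $SAH^7/\varepsilon^2$ of [22] by $SAH^7/(h^2\varepsilon^2)$. The proof never compares $\hat Q_h$ with $Q_h^\pi$, because the bias accumulates over the levels. It shows that only the fluctuation of the backups around their own mean matters. That fluctuation is $\tilde O(H/\sqrt M)$ at every depth.

### 5.2 A Matching Lower Bound

A *method* consists of positive integers $K,M,M_0,L$ and a rule that updates the policy after each run of (3). The integers may depend on $S,\gamma,h$ and $\varepsilon$. A method is *$\varepsilon$-reliable* if $\pi_K$ is $\varepsilon$-optimal with probability at least $1/2$, for every MDP with $S$ states and three actions and every initial policy with entries at least $1/(2H^3)$.

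A *stepsize rule* chooses the scalar $\eta_k\ge0$ as an arbitrary function of everything observed so far.

An update is *monotone* if it never lowers the probability of an action that is the unique maximizer of $\hat Q_h(s,\cdot)$. Greedy updates are monotone. So is $h$-PMD with any separable mirror map, including the entropic and Euclidean ones, even with state-dependent stepsizes. Indeed, if the best action lost mass, returning a little of it from an action that gained mass would raise the linear term without raising the divergence.

**Theorem 5.2 (Lower bound).** *Let $H$ exceed an absolute constant, and let $h\ge2$, $\varepsilon\in(0,1]$ and $S\ge CH\log(H/\varepsilon)$. An $\varepsilon$-reliable method satisfies*
$$N\ge\frac{S(H+h)R^3H^4}{C\varepsilon^2\log^3H}$$
*in each of the following cases:*

1. *the update is entropic, with any stepsize rule;*
2. *the update is monotone, $h\le H$, and $M\ge C\log^2(H/\varepsilon)$.*

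*If $h>\lceil8\log H\rceil$, reliability is needed only for the uniform initial policy.*

Combining this with Theorem 5.1 and (4) gives our main conclusion.

**Corollary 5.3.** *Let $H,\varepsilon,S$ be as in Theorem 5.2. Let $N^\star(h)$ be the smallest $N$ for which some choice of parameters and stepsize rule makes entropic $h$-PMD $\varepsilon$-reliable. Then*
$$N^\star(1)=\tilde O\Big(\frac{SH^5}{\varepsilon^2}\Big),\qquad N^\star(h)=\tilde\Theta\Big(\frac{SH^4(H+h)^4}{h^3\varepsilon^2}\Big)\quad\text{for every }h\ge2.$$

- In the range $2\le h\le H$, deeper search does save samples, at the rate $h^{-3}$. This saving only repays the cost of passing from $h=1$ to $h=2$.

- Small stepsizes help at $h=1$ because the estimates are unbiased up to truncation. For $h\ge2$, the maxima in (3) turn noise into a bias that recurs in every iteration.

- From the uniform initial policy, the entropic method needs $\tilde\Omega(SH^5/\varepsilon^2)$ samples at every $h\ge2$, by Lemmas B.2, B.3 and B.5. The conclusion that no depth improves the exponent therefore does not rely on an unfavorable initialization.

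- These are worst-case statements. They do not contradict the upper bounds or the experiments of [22].

## 6 Related Work

**Policy Mirror Descent.** Convergence and sample complexity bounds for PMD appear in [1, 15, 19, 27]. Recent work gives sharp results without lookahead in finite-horizon [4] and average-reward [2] settings. Theorem 4.1 serves as our baseline. It combines the reduction to online learning of [13] with the nonnegativity of the regret of exponential weights [14]. We know of no earlier sample complexity lower bound for $h$-PMD that depends on the depth.

**Multi-step policy improvement.** Efroni et al. analyzed $h$-step PI [10], showed that soft multi-step updates need not improve the policy [11], and showed that partial evaluation can fail unless intermediate search values are reused [12]. The last result is close in spirit to Sec. 4, but it concerns specific iterations. Bertsekas and Tsitsiklis [5] proved the tightness of the approximate PI bound using a chain of increasingly bad self-loops; see also [24]. Our construction borrows that shape. Their example uses greedy steps and errors that move in time, whereas our trap is static and survives every stepsize. The keep-or-switch test of Sec. 4.3 follows Confident Approximate Policy Iteration [26]. State-dependent depths were used in [23] to save computation.

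**Sampling error in search.** The backups (3) are those of phased value iteration [17] and sparse sampling [18]. That deeper search can worsen decisions is an old observation in game playing [21]. Over all algorithms, the minimax sample complexity is $\tilde\Theta(SAH^3/\varepsilon^2)$ [3, 25], so Corollary 5.3 places $h$-PMD at least two powers of $H$ above it for $h\ge2$. The closest result in kind is the tight $H^4$ analysis of Q-learning [20], which also exploits maximization bias. Our proofs use the total variance argument of [3], the quantile method of [7, Sec. 3.6], the statistical query technique [16], and standard combination-lock MDPs. For the general theory of maximization bias and concentration, see [6, 8, 9].

## 7 Conclusion

We determined the worst-case sample complexity of entropic $h$-PMD at every depth $h\ge2$ and found that lookahead does not reduce it. The root values of a search can conceal a large loss from every algorithm, while the shallower values reveal it.

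Several questions remain. Our matching bounds concern three actions and batch sizes that are constant across iterations. For $h\le\lceil8\log H\rceil$, the sharp lower bound uses a nonuniform initial policy. Theorem 4.2 leaves open the regime $A^{h-1}<H^3$.

## Appendix A. Constructions and Proofs for Section 4

### A.1 Proof of Theorem 4.1

Write $\hat Q^k$ for the estimate in iteration $k$, and define
$$\bar V=\frac1K\sum_{k<K}V^{\pi_k},\qquad\tilde Q=\frac1K\sum_{k<K}\hat Q^k,\qquad\tilde V(s)=\frac1K\sum_{k<K}\langle\hat Q^k(s,\cdot),\pi_k(\cdot|s)\rangle.$$
The average of the $Q^{\pi_k}$ is $r+\gamma P\bar V$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\max\big(\|\tilde Q-r-\gamma P\bar V\|,\ \|\tilde V-\bar V\|\big)\le x:=b+H\sqrt{\frac{\log(4SA/\delta)}{2K}}.$$

Fix $s$. The normalizing constants of the updates telescope, so
$$\Phi:=\frac1{\eta K}\log\sum_a\pi_0(a|s)e^{\eta K\tilde Q(s,a)}=\frac1{\eta K}\sum_{k<K}\log\sum_a\pi_k(a|s)e^{\eta\hat Q^k(s,a)}.$$
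Jensen's inequality and Hoeffding's lemma, applied to the second expression, give $\tilde V(s)\le\Phi\le\tilde V(s)+\eta H^2/8$. The first expression gives
$$\max_a\tilde Q(s,a)-\frac D{\eta K}\le\Phi=\langle\tilde Q(s,\cdot),\pi_K(\cdot|s)\rangle-\frac{\mathrm{KL}(\pi_K(\cdot|s)\,\|\,\pi_0(\cdot|s))}{\eta K}.$$
Since $\eta H^2/8+D/(\eta K)=H\sqrt{D/(2K)}$, it follows that
$$\mathcal T\bar V\le\bar V+2x+H\sqrt{D/(2K)},\qquad\mathcal T^{\pi_K}\bar V\ge\bar V-2x.$$
Apply both parts of (1) and subtract. ∎

### A.2 A Staircase of Locks

Let $h\ge2$, $1\le d\le\min(h-1,H/4)$ and $m\ge1$. Put $B=\lceil H/(8h)\rceil$, so that $R/9\le B\le\min(9R/8,H)$. Let $c>0$ satisfy $Bc\le1/2$, and set $\rho_\ell=1/2-\ell c$.

Block $0$ is an absorbing state with reward $\rho_0$. Block $\ell\in[B]$ consists of positions $1,\dots,h+d$. Each position has $m$ states, called its *copies*. Moving to a position means moving to a uniformly random copy of it.

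- Positions $1,\dots,d$ form the *lock* and pay $\rho_\ell$. Each action there either *pushes* to the next position or *resets* to position $1$. Every lock state has actions of both kinds.
- The other positions form the *corridor* and pay $\rho_{\ell-1}$. All actions there push. The last position leads to position $1$ of block $\ell-1$, or to block $0$ if $\ell=1$.

In Appendix B we add *side exits* and require $Bc\le1/4$. The actions are then $0,1,2$, and in the lock only action $0$ resets. At copy $j$ of position $h-1$, action $1$ is redirected to a private state $u_{\ell,j}$, and it still counts as a push. From $u_{\ell,j}$ the process passes through $d$ side positions, each with $m$ copies. A fair coin then sends it to one of two absorbing states with rewards $\rho_{\ell-1}\pm1/4$. The other side states pay $\rho_{\ell-1}$. Actions have no effect on the side branch.

Let $V_L^\pi$ be the expected $L$-step return, where $L=\infty$ is allowed.

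**Lemma A.1.** *In either version, suppose that at each lock position the probability that $\pi$ pushes, averaged over the copies, is at most $p$, where $p^d\le H^{-3}$.*

*(a) Every non-absorbing state $s$ of block $\ell$ has $V^\pi_L(s)\le\rho_{\ell-1}H_L+c$. If $s$ is not in the lock, then also $V_L^\pi(s)\ge\rho_{\ell-1}H_L$.*

*(b) The average of $V^\star-V^\pi$ over the copies of position $1$ of block $B$ is at least $BcH/2-c$.*

*Proof.* Replace the rewards of the two coin outcomes by their mean. This does not change the expected returns under consideration.

Each attempt to cross a lock from a uniform copy of its first position succeeds with probability at most $p^d$. The lock is therefore crossed within $t$ steps with probability at most $tp^d$.

From block $\ell$, the reward can exceed $\rho_{\ell-1}$ only after the lock of block $\ell-1$ has been crossed, and then by at most $Bc$. The expected discounted excess is at most
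$$Bc\sum_tt\gamma^tp^d\le BcH^2p^d\le c.$$
From a state outside the lock, no future reward is below $\rho_{\ell-1}$. This proves (a).

The same computation bounds the average of $V^\pi$ in (b) by $\rho_BH+c$. A policy that always pushes and avoids the side exits receives $\rho_0$ from time $(B-1)(h+d)+d\le H/2$ onward. Since $\gamma^t\ge1-t/H$, its value is at least $\rho_BH+BcH/2$. ∎

### A.3 Proof of Theorem 4.2

Use the staircase without side exits, with $c=b/(d+2)$ and $m=\lceil H^6\log(4(n+1)H)\rceil$. The hypotheses give $d\le h-1$ and $Bc\le3/8$, and the number of states is as claimed. At each lock state, choose a single pushing action uniformly and independently. All other actions reset. Denote these choices by $\sigma$.

**Reduction to positions.** For a policy $\pi$, let $p(x)$ be its pushing probability at position $x$, averaged over the copies. Let $v^p$ and $q_h^p$ be the value and lookahead functions of $p$ in the quotient MDP, whose states are the positions and whose actions are push and reset.

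All transitions go to uniform copies. Hence $v^p(x)$ is the average of $V^\pi$ over the copies of $x$. For the same reason, $Q_h^\pi(s,a)$ equals $q_h^p$ evaluated at the position of $s$ and the kind of $a$.

Let $p^\circ$ be the quotient policy that pushes with probability $1/A$ in every lock. Call $\pi$ *typical* if $|p(x)-1/A|\le H^{-3}$ at all lock positions. The range of $v^{p^\circ}$ has length at most $BcH$, so a typical policy satisfies
$$\|q_h^p-q_h^{p^\circ}\|\le\|v^p-v^{p^\circ}\|\le H\cdot H^{-3}\cdot BcH\le c.\tag{5}$$

**All actions in a lock look alike.** At a lock position of block $\ell$, both actions satisfy
$$-(d+1)c\le q_h^{p^\circ}-\rho_{\ell-1}H\le c.\tag{6}$$
For the upper bound, the search stays inside block $\ell$, where rewards are at most $\rho_{\ell-1}$, and Lemma A.1(a) bounds the leaf values. For the lower bound, push at every step after the first. At most $d+1\le h$ steps are then spent in the lock, and the leaf lies in the corridor.

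Define a table $Q^\circ$ as follows. At lock states of block $\ell$ it equals $\rho_{\ell-1}H$ for every action. Elsewhere it equals $q_h^{p^\circ}$. This table does not depend on $\sigma$. By (5) and (6), it is within $b$ of $Q_h^\pi$ for every typical $\pi$. The oracle returns $Q^\circ$ for typical policies and the exact values for all others.

**The algorithm learns nothing.** Run the algorithm with every answer replaced by $Q^\circ$. Its queries and its output are then independent of $\sigma$. For each of these policies, $p(x)$ is an average of $m$ independent variables in $[0,1]$ with mean $1/A$. There are at most $H$ lock positions. By Hoeffding's inequality, all these policies are typical except with probability
$$2(n+1)He^{-2m/H^6}\le0.01.$$
When they are all typical, the true run coincides with this one. By Lemma A.1(b) for the uniform policy, and by (5), the error of the output is at least
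$$BcH/2-2c\ge BcH/4\ge\frac{bHR}{36(d+2)}.$$
Averaging over $\sigma$ yields a fixed $\sigma$ with the same guarantee. ∎

### A.4 Proof of Theorem 4.3

Let $\pi'$ be the update of $\pi$. Put $F(s)=u(s)$ at the states that switch and $F(s)=V^\pi(s)$ at the others. The quantity $\langle\hat Q_1(s,\cdot),\pi_s\rangle$ is within $b$ of $V^\pi(s)$. Therefore $F\ge V^\pi$ and $F\ge u-2b$, and so
$$F\ge\mathcal T^jV^\pi-4bj-3b\qquad(0\le j\le h).\tag{7}$$
At a state that does not switch, $\mathcal T^{\pi'}F(s)\ge\mathcal T^\pi V^\pi(s)=F(s)$. At a state that switches with maximizer $(j,a)$, inequality (7) for $j-1$ gives
$$\mathcal T^{\pi'}F(s)\ge Q_j^\pi(s,a)-4b(j-1)-3b\ge\hat Q_j(s,a)-4bj=F(s).$$
By (1), $V^{\pi'}\ge F\ge V^\pi$. Using (7) for $j=h$,
$$\|V^\star-V^{\pi'}\|\le\gamma^h\|V^\star-V^\pi\|+7bh.$$
Iterate this inequality and use $hR\le H+h$. ∎

## Appendix B. Constructions and Proofs for Section 5

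### B.1 Fluctuations of the Search

**Lemma B.1.** *Run the backups (3) from a deterministic $W_0\in[0,H]^S$, and denote the results by $Q_j$ and $W_j$. Let $\Lambda=\log(2hSAH/\delta)$ and $M\ge CH^2\Lambda$. Then*
$$\|Q_h-\mathbb EQ_h\|\le\beta:=C\Lambda H/\sqrt M$$
*holds with probability at least $1-\delta$, and also in expectation.*

*Proof.* Fix a pair $(s_0,a_0)$ and let $Z=Q_h(s_0,a_0)$. Let $Z_i'$ be its value when the $i$-th sample is redrawn, and note that $|Z-Z_i'|\le H/M$. Put
$$\mathcal V=\sum_i\mathbb E'(Z-Z_i')_+^2,$$
where $\mathbb E'$ averages over the redrawn sample.

**Step 1: bounding $\mathcal V$.** Given the samples, consider the chain that starts at $(s_0,a_0)$, uses the kernels $\hat P_h,\dots,\hat P_1$ in turn, and takes the maximizing actions of (3) after the first step. Its discounted return, including the terminal payment $\gamma^hW_0$, lies in $[0,H]$ and has mean $Z$.

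Let $\mu_j(s,a)$ be the probability that the chain applies $\hat P_j$ at $(s,a)$, and let $w_j=\gamma^{h-j+1}$. The law of total variance gives
$$\sum_{j,s,a}w_j^2\mu_j(s,a)\operatorname{Var}_{\hat P_j(\cdot|s,a)}(W_{j-1})\le H^2/4.\tag{8}$$

Replace a sample $y$ of $\hat P_j(\cdot|s,a)$ by $y'$. If the actions are held fixed, the mean return changes by $w_j\mu_j(s,a)(W_{j-1}(y')-W_{j-1}(y))/M$. Optimizing the actions again can only increase it. Using $\mu_j^2\le\mu_j$, we obtain
$$\mathcal V\le\frac1M\sum_{j,s,a}w_j^2\mu_j(s,a)\,(\hat P_jg+Pg)(s,a),\qquad g=g_{j,s,a}=\big(W_{j-1}-PW_{j-1}(s,a)\big)^2.$$
The factor $(\hat P_jg+Pg)(s,a)$ is a mean of squared differences of values in $[0,H]$. Thus $\mathcal V\le H^3/M$ always.

The kernel $\hat P_j$ is independent of $W_{j-1}$. By Hoeffding's inequality, outside an event of probability $4hSAe^{-2M/H^2}$, all $j,s,a$ satisfy
$$|(\hat P_j-P)W_{j-1}(s,a)|\le1,\qquad|(\hat P_j-P)g(s,a)|\le H.$$
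In that case $\hat P_jg+Pg\le2\operatorname{Var}_{\hat P_j}(W_{j-1})+3H$, and (8) gives $\mathcal V\le v:=4H^2/M$. The exceptional event contributes at most $\kappa v$ to $\mathbb E\mathcal V$, where $\kappa=hSAHe^{-2M/H^2}$.

**Step 2: both tails.** Let $t=2\sqrt v$, so that $t\ge H/M$. Let $f$ clip its argument to $[x,x+t]$. The inequality $f(Z)>f(Z_i')$ forces $x<Z<x+2t$. The Efron–Stein inequality $\operatorname{Var}f(Z)\le\sum_i\mathbb E(f(Z)-f(Z_i'))_+^2$ therefore gives
$$t^2\,\mathbb P(Z\le x)\,\mathbb P(Z\ge x+t)\le\operatorname{Var}f(Z)\le v\,\mathbb P(x<Z<x+2t)+\kappa v.$$
Let $z$ be a median of $Z$. Then
$$\begin{aligned}\mathbb P(Z\le x)&\le\tfrac12\mathbb P(Z\le x+2t)+\tfrac\kappa2&&\text{if }x+t\le z,\\ \mathbb P(Z\ge x+t)&\le\tfrac12\mathbb P(Z\ge x)+\tfrac\kappa2&&\text{if }x\ge z.\end{aligned}$$
By iteration, $\mathbb P(|Z-z|\ge2kt)\le2(2^{-k}+\kappa)$ for all integers $k\ge0$.

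Let $Y\le H$ be the largest deviation of an entry of $Q_h$ from its median. The assumption on $M$ gives $2SA\kappa\le\min(\delta/2,M^{-1/2})$. A union bound shows that $Y\le Ct\Lambda$ with probability at least $1-\delta$. Integrating the tail over $[0,H]$ shows that $\mathbb EY\le Ct\Lambda$. Finally, $\|Q_h-\mathbb EQ_h\|\le Y+\mathbb EY$. ∎

### B.2 Proof of Theorem 5.1

Condition on the current policy $\pi$, and let $\pi'$ be its update. Run the backups from $W_0=V^\pi$ with the same kernels as the algorithm, and let $U_j=\mathbb EW_j$. By independence, $\mathbb EQ_j=r+\gamma PU_{j-1}$. We claim that
$$U_h\ge\mathcal T^hV^\pi\qquad\text{and}\qquad U_h\ge U_{h-1}.\tag{9}$$
The first inequality holds because Jensen's inequality gives $U_j\ge\mathcal TU_{j-1}$.

For the second, write $W_h=F(W_1)$, where $F$ is the composition of levels $2,\dots,h$. The random map $F$ is monotone, convex in each output coordinate, and independent of $W_1$. Also $\mathbb EW_1\ge\mathcal TV^\pi\ge V^\pi$. Hence $U_h\ge\mathbb EF(V^\pi)$. Since $F(V^\pi)$ has the law of $W_{h-1}$, this proves (9).

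Let $\zeta=\|\hat W_0-V^\pi\|$, so that $\|\hat Q_h-Q_h\|\le\zeta$. Apply Lemma B.1 with $\delta/(2K)$ in place of $\delta$. Its bound in expectation gives $U_h\le\mathcal TU_{h-1}+\beta$. On its high-probability event, (2) and (9) give
$$\mathcal T^{\pi'}U_h\ge\mathcal T^{\pi'}U_{h-1}\ge\mathcal TU_{h-1}-2\beta-2\zeta-c_k\ge U_h-(3\beta+2\zeta+c_k).$$
By (1) and (9),
$$\|V^\star-V^{\pi'}\|\le\gamma^h\|V^\star-V^\pi\|+H(3\beta+2\zeta+c_k).$$
With probability at least $1-\delta/(2K)$, we have $\zeta\le\gamma^LH+H\sqrt{\log(4SK/\delta)/(2M_0)}$. The chosen parameters then make each of $3\beta$, $2\zeta$ and $c_k$ at most $\varepsilon/(6HR)$. After a union bound over the iterations, the final error is at most $\gamma^{hK}H+\varepsilon/2\le\varepsilon$. Since $K=\tilde O(R)$, the bound on $N$ follows. ∎

### B.3 Four Necessary Conditions

Fix an $\varepsilon$-reliable monotone method with $h\ge2$. Assume that $H$ is large and that $K\le H^8/\varepsilon^2$, and put $\iota=\log(H/\varepsilon)$. Each MDP below has $O(H\iota)$ states and is padded with isolated absorbing states. The initial policy is uniform unless stated otherwise.

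We use two elementary facts. First, subtracting a constant from all rewards shifts all entries of $\hat Q_h$ equally. Second, if $X$ is a sum of independent signs scaled to have variance one, then $\mathbb EX^4\le3$, and Hölder's inequality gives
$$1/4\le\mathbb EX_+\le1/2.\tag{10}$$

**Lemma B.2 (Rollout length).** $L+h>2H$.

*Proof.* At a start state, let action $0$ pay $1$ and lead to an absorbing state with reward $0$. The other actions enter a deterministic path that pays $0$ before time $n=\lceil2H\rceil$ and $1$ from then on. If $L+h\le2H$, the three estimates are always $1,0,0$. Action $0$ then keeps probability at least $1/3$. The error is at least $(\gamma^nH-1)/3>1$. ∎

**Lemma B.3 (Iterations).** $K\ge R/(C\log H)$.

*Proof.* Take a chain of states $1,\dots,n$ with $n=\lceil H\rceil$, followed by an absorbing goal with reward $1$. Action $0$ pays $1$ and leads to an absorbing state with reward $0$. The other actions pay $0$ and advance. Let $D=\lceil15\log H\rceil$, so that $(2/3)^D\le H^{-6}$, and let $n_k=n-k(h+D)$.

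Suppose that $n_K\ge D$. We show by induction that, with high probability, $\pi_k(0|i)\ge1/3$ for all $i\le n_k$.

Assume this for $k$. A rollout from a state $i\le n_k-D$ reaches the goal with probability at most $H^{-6}$, and otherwise it returns at most $1$. By Markov's inequality, $\hat W_0(i)\le1+1/H$ except with probability $H^{-4}$. When this holds for all such $i$, advancing from any state $i\le n_{k+1}$ has estimate at most $\gamma(1+1/H)<1$. Action $0$ has estimate $1$, so monotonicity completes the induction step.

The total failure probability is at most $n^2H^{-4}<0.1$. Outside this event, $V^{\pi_K}(1)\le2$, whereas $V^\star(1)\ge H/4$. Reliability therefore forces $K(h+D)>n-D\ge H/2$. Together with $K\ge1$, this proves the claim. ∎

**Lemma B.4 (Number of rollouts).** *If $h\le H$ and $M\ge C_1\iota^2$, for a suitable absolute constant $C_1$, then*
$$M_0\ge\frac{R^2H^4}{C\varepsilon^2\log^2H}.$$

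*Proof.* Use the staircase with side exits, with
$$d=\min(h-1,\lceil8\log H\rceil),\qquad c=\frac{5\varepsilon}{BH},\qquad m=\lceil C_2\iota\rceil.$$
Let $p=\min(2/3,H^{-3/d})$. The initial policy is $(1-p,p/2,p/2)$ at lock states and uniform elsewhere. Its entries are at least $1/(2H^3)$. If $h>\lceil8\log H\rceil$, then $p=2/3$ and the policy is uniform.

Put $\sigma=H/\sqrt{M_0}$ and $\theta=\sigma/1000$, and suppose that
$$\sigma>150(d+2)c.\tag{11}$$
We show that, with probability at least $0.9$, resetting is the unique best estimated action at every lock state in every iteration. Consider an iteration in which all pushing probabilities in the locks are at most $p$.

**Step 1: the noise.** Let $\nu=\hat W_0-V_L^\pi$. Given the past, its coordinates are independent, centered, and sub-Gaussian with variance proxy $\sigma^2/4$.

A rollout from $u_{\ell,j}$ deviates from its mean by $\pm H(\gamma^{d+1}-\gamma^L)/4$, with a fair sign. Lemma B.2 gives $L\ge H$, so this amplitude is at least $H/8$. By (10), $\mathbb E\nu(u_{\ell,j})_+\ge\sigma/32$.

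With conditional probability at least $1-1/(10K)$, both of the following hold.

- **(E1)** For each state-action pair that moves to a uniform copy of a position, $|\hat P_1\nu|\le\theta$.
- **(E2)** For each pair that moves to position $h-1$ of a block $\ell$, the mean of $\nu(u_{\ell,j})_+$ over the copies $j$ sampled in $\hat P_2$ is at least $\sigma/32-\theta$.

To see this, first take $C_2$ large. Sub-Gaussian concentration then puts each average of $\nu$, or of $\nu(u_{\ell,\cdot})_+$, over $m$ copies within $\theta/2$ of its expectation. It also gives $\|\nu\|\le C\sigma\sqrt\iota$. Next condition on $\nu$ and take $C_1$ large. Hoeffding's inequality puts each sampled mean within $\theta/2$ of the corresponding average over all copies. There are $O(Hm)$ events and $\log K=O(\iota)$, so a union bound applies.

**Step 2: pushing has a small estimate.** Fix a lock state $s$ of block $\ell$, and subtract $\rho_{\ell-1}$ from all rewards. Within $h$ steps from $s$, the process stays in the block and does not reach a coin outcome. The rewards it meets are $-c$ in the lock and $0$ elsewhere. By Lemma A.1(a), the leaf means are at most $c$, and they are nonnegative outside the lock.

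After a push at time $0$, the process cannot be at position $h-1$ at time $h-1$. Without a reset, it has already passed that position. After a last reset at a time $t\in[1,h-2]$, it is at position $h-1-t$. Its final transition therefore goes to a uniform copy of a position. By (E1),
$$\hat Q_h(s,a)\le\gamma^h(c+\theta)\qquad(a=1,2).$$

**Step 3: resetting has a large estimate.** A reset followed by pushes reaches position $h-1$ at exactly time $h-1$. At copy $j$, action $1$ leads to a leaf value of at least $\nu(u_{\ell,j})$. By (E1), action $2$ leads to a sampled mean leaf value of at least $-\theta$. The larger of the two is at least $\nu(u_{\ell,j})_+-\theta$. This route spends $d+1$ steps in the lock. By (E2),
$$\hat Q_h(s,0)\ge\gamma^h(\sigma/32-2\theta)-(d+1)c.$$

Since $\gamma^h\ge1/4$, the estimate of resetting exceeds the other two by at least $\sigma/150-(d+2)c$, which is positive by (11). Monotonicity keeps all pushing probabilities in the locks at most $p$, so the argument repeats in the next iteration.

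By Lemma A.1(b), with probability at least $0.9$ every iterate has error at least $BcH/4>\varepsilon$. Hence (11) is false for a reliable method. Since $B\ge R/9$, this gives the stated bound. ∎

**Lemma B.5 (Search width).** *If the update is entropic, then $M\ge H^4/(C\varepsilon^2\log^2H)$.*

*Proof.* Take three absorbing states with rewards $0$, $1/2$ and $1$. Add states $z_1,\dots,z_n$, where $n=\lceil C_3\iota\rceil$, and put $c=4\varepsilon/H$. At each $z_i$:

- action $0$ pays $1/2-c$ and stays at $z_i$;
- action $1$ pays $1/2$ and moves to the absorbing state with reward $0$ or $1$, with equal probabilities;
- action $2$ pays $1/2$ and moves to the absorbing state with reward $1/2$.

Add one more state with three self-loops. One pays $1/2$, and the other two pay $1/2-3\varepsilon/H$. Let $\Gamma=\sum_{k<K}\eta_k$. If $\pi_K$ is $\varepsilon$-optimal, the two worse loops have total probability at most $1/3$. This forces
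$$\Gamma\ge H/(3\varepsilon).\tag{12}$$

Subtract $1/2$ from all rewards. Let $X_{ki}$ and $Y_{ki}$ be the sums of the coin signs sampled for $(z_i,1)$ in iteration $k$, at levels $h-1$ and $h$ respectively, divided by $\sqrt M$. All these variables are independent. In iteration $k$,
$$\hat Q_h(z_i,0)\ge-c+\alpha(X_{ki})_+,\qquad\hat Q_h(z_i,1)=\alpha'Y_{ki},\qquad\hat Q_h(z_i,2)=0,$$
where $\alpha=\gamma^2H_{L+h-2}/(2\sqrt M)$ and $\alpha'=\gamma H_{L+h-1}/(2\sqrt M)$. By Lemma B.2, $\alpha\ge H/(4\sqrt M)$, and hence $\alpha'\le2\alpha$.

Write $\operatorname{av}$ for the average over $i\in[n]$. Use (10) and Bernstein's inequality for sub-exponential variables. For large $C_3$, with probability at least $0.9$, all $k,k'<K$ satisfy
$$\tfrac15\le\operatorname{av}(X_{ki})_+\le1,\qquad\operatorname{av}|Y_{ki}|\le2,\qquad\operatorname{av}\big[(X_{ki})_+Y_{k'i}\big]\le\tfrac1{100}.$$
This event does not involve the stepsizes. Assume that it occurs and that (12) holds, and put
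$$x_i=\sum_k\frac{\eta_k}\Gamma(X_{ki})_+,\qquad y_i=\frac{\alpha'}\alpha\sum_k\frac{\eta_k}\Gamma Y_{ki}.$$
Then $\operatorname{av}(x_i+|y_i|)\le5$ and $\operatorname{av}[x_i(x_i-y_i)]\ge\frac1{25}-\frac2{100}=\frac1{50}$.

If $\min(x_i,x_i-y_i)\le1/300$, then $x_i(x_i-y_i)\le(x_i+|y_i|)/300$. This cannot hold for every $i$, because averaging would give $1/50\le1/60$. So some $i$ has both $x_i$ and $x_i-y_i$ above $1/300$. At that state,
$$\log\frac{\pi_K(0|z_i)}{\pi_K(a|z_i)}\ge\Gamma\Big(\frac\alpha{300}-c\Big)\qquad(a=1,2).$$

Suppose that $\alpha/300\ge c+3\varepsilon\log(2H)/H$. By (12), the probability $q$ of leaving $z_i$ is at most $1/H$. The error at $z_i$ is then
$$\frac{c(1-q)}{1-\gamma(1-q)}\ge\frac{c(H-1)}2>\varepsilon.$$
The method would thus fail with probability at least $0.9$. Hence $\alpha\le C\varepsilon(\log H)/H$, which proves the lemma. ∎

### B.4 End of the Proof of Theorem 5.2

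If $K>H^8/\varepsilon^2$, then $N\ge hSH^8/\varepsilon^2$. This implies the claim because $R\le H$ and $H+h\le2hH$. Otherwise the four lemmas apply.

Suppose that $h\le H$. The condition $M\ge C_1\iota^2$ holds by assumption in case 2, and by Lemma B.5 in case 1. Lemmas B.2, B.3 and B.4 give
$$N\ge S\cdot K\cdot M_0\cdot L\ge\frac{SR^3H^5}{C\varepsilon^2\log^3H}.$$

Suppose that $h>H$, which occurs only in case 1. Then $R\le2$, and Lemma B.5 gives
$$N\ge hSM\ge\frac{ShH^4}{C\varepsilon^2\log^2H}.$$

Both bounds imply the stated one. Only Lemma B.4 uses a nonuniform initial policy, and it does so only when $h\le\lceil8\log H\rceil$. ∎
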